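\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{\bf Critical H\"older Exponents for Best Response Dynamics\\
in Monotone Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much regularity best response dynamics need in order to solve a
monotone variational inequality. Over all compact and convex sets in $\R^n$,
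the critical H\"older exponent of the mapping is $1-\Theta(1/n)$. Over
$r$-uniformly convex sets of all dimensions it is exactly $(r-1)/(r+1)$, and on
polytopes continuity suffices. Our positive results give exponential decay of
the gap, and our negative results give periodic orbits for strongly monotone
mappings. We also prove input-to-state stability for merely monotone mappings
and measurable disturbances.
\end{abstract}

\section{INTRODUCTION}

Traffic equilibria, Nash equilibria, and the optimality conditions of convex
programs can all be written as variational inequalities \cite{FP}. The data are
a feasible set $K$ and a cost mapping $F$. When $K$ is compact and convex,
continuity of $F$ already guarantees a solution. Continuous costs that are not
Lipschitz arise, for instance, from power laws with an exponent below one.

The best response dynamics look for a solution by moving the state toward a
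minimizer of the current linear cost, so they need no projections. Their
exponential convergence is known for zero-sum matrix games \cite{Harris} and
for smooth monotone population games \cite{HS09}; see also \cite{HLMS}. Chen,
Kizilkale, and Arcak \cite[Theorem 1]{CKA} proved convergence for every compact
and convex $K$ and every monotone $F$ of class $C^1$. Under the same
assumptions, Hough \cite{Hough} used their estimate to prove that the
Frank--Wolfe iteration converges, and Harks \cite{Harks} then obtained rates on
polytopes under a coercivity condition on the Jacobian.

The proof in \cite{CKA} differentiates the cost along the trajectory. It
extends with little change to Lipschitz mappings, but beyond that class the
derivative need not exist. Hofbauer and Sorin \cite{HSo} do treat continuous
convex--concave games without derivatives. However, their players optimize the
payoff itself rather than its linearization, which gives different dynamics. To
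our knowledge, it has remained open whether the theorem of \cite{CKA} holds for
non-Lipschitz monotone mappings.

Our first contribution is to prove that theorem, with the same exponential
rate, in three non-Lipschitz settings: for $\alpha$-H\"older $F$ with
$\alpha>1-1/(6n)$ on any compact and convex $K\subseteq\R^n$; for
$\alpha>(r-1)/(r+1)$ on $r$-uniformly convex sets; and for all continuous $F$
on polytopes.

Our second contribution is to show that the theorem is false for continuous
mappings in general, even strongly monotone ones. The counterexamples prove
that $(r-1)/(r+1)$ is the exact threshold, with failure at the endpoint. They
also prove that the order $1/n$ for general sets is optimal.

Our third contribution concerns disturbances. We remove from
\cite[Theorem 2]{CKA} the assumptions that $F$ is strongly monotone and that
the cost disturbance has a bounded derivative, and we cover the three settings
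above.

Section \ref{sec:pre} fixes the definitions. Section \ref{sec:conv} proves
convergence and Section \ref{sec:sharp} constructs the counterexamples.
Disturbances are treated in Section \ref{sec:rob}. Section \ref{sec:app} gives
applications, and Section \ref{sec:end} lists what remains open.

\section{PRELIMINARIES}\label{sec:pre}

Throughout, $K\subseteq\R^n$ is nonempty, compact, and convex, $F:K\to\R^n$ is
continuous, and $|\cdot|$ is the Euclidean norm. The letters $c$ and $C$ denote
positive constants that may change from line to line.

\subsection{Variational inequalities}

\begin{defn}[Solution set and gap]
The set $SOL(K,F)$ consists of all $x\in K$ with $\ip{y-x}{F(x)}\ge0$ for every
$y\in K$. The gap function is $V(x)=\max_{y\in K}\ip{x-y}{F(x)}$.
\end{defn}

The gap is continuous and nonnegative, and its zero set is the nonempty set
$SOL(K,F)$ \cite{FP}. By compactness, there are class-$\mathcal K_\infty$
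functions $a_1,a_2$ with
\begin{equation}\label{eq:sandwich}
a_1(\dist(x,SOL(K,F)))\le V(x)\le a_2(\dist(x,SOL(K,F))),\qquad x\in K.
\end{equation}

\begin{defn}[Monotonicity and H\"older continuity]
The mapping $F$ is monotone if $\ip{x-y}{F(x)-F(y)}\ge0$ for all $x,y\in K$,
and strongly monotone if this quantity is at least $c|x-y|^2$. For
$0<\alpha\le1$, it is $\alpha$-H\"older if $|F(x)-F(y)|\le C|x-y|^\alpha$ on
$K$.
\end{defn}

\begin{defn}[Uniform convexity]
For $r\ge2$, the set $K$ is $r$-uniformly convex if there is $c>0$ such that,
for all $y,z\in K$, the closed ball with center $(y+z)/2$ and radius $c|y-z|^r$
lies in $K$.
\end{defn}

Strongly convex sets, such as ellipsoids, correspond to $r=2$. The unit ball of
the $\ell_r$ norm is $r$-uniformly convex.

\subsection{Best response dynamics}

\begin{defn}[Best response dynamics]
Let $\beta(p)=\arg\min_{y\in K}\ip{y}{p}$. A solution of the best response
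dynamics is a locally absolutely continuous curve $x:[0,\infty)\to K$ with
\begin{equation}\label{eq:brd}
\dot x(t)\in\beta(F(x(t)))-x(t)\qquad\text{for almost every }t.
\end{equation}
\end{defn}

The right side of \eqref{eq:brd} is upper semicontinuous, and its values are
nonempty compact convex subsets of the tangent cone of $K$. Hence a solution
starts from every point of $K$ \cite{AC}. Solutions are Lipschitz in time and
need not be unique.

\section{BEST RESPONSE DYNAMICS FOR NON-LIPSCHITZ MAPPINGS}\label{sec:conv}

Given a curve $x(t)$ in $K$, we write $p(t)=F(x(t))$ and
\begin{align*}
G_t(y)&=e^t\Big(\ip{y}{p(t)}-\min_{z\in K}\ip{z}{p(t)}\Big),\\
W(t)&=G_t(x(t))=e^tV(x(t)),\\
M(s,t)&=\ip{x(t)-x(s)}{p(t)-p(s)}.
\end{align*}
Each $G_t$ is affine on $\R^n$ and nonnegative on $K$. If $F$ is monotone, then
$M\ge0$. Our goal is to show that $W$ is nonincreasing. The following identity
takes the place of differentiation.

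\begin{lem}[Two-point identity]\label{lem:two}
Suppose that $\dot x=v-x$ almost everywhere, with $v$ bounded and measurable.
For $s<t$, let $\bar v_{s,t}=(e^t-e^s)^{-1}\int_s^te^uv(u)\,du$. Then
\[
W(t)-W(s)+\frac{M(s,t)}{e^{-s}-e^{-t}}=(G_t-G_s)(\bar v_{s,t}).
\]
\end{lem}

\begin{proof}
Integration gives $e^tx(t)-e^sx(s)=(e^t-e^s)\bar v_{s,t}$. Thus
$e^t(\bar v_{s,t}-x(t))$ and $e^s(\bar v_{s,t}-x(s))$ are the same vector $z$,
and $x(t)-x(s)=(e^{-s}-e^{-t})z$. Now subtract
$G_s(\bar v_{s,t})-W(s)=\ip{z}{p(s)}$ from
$G_t(\bar v_{s,t})-W(t)=\ip{z}{p(t)}$.
\end{proof}

We may sum this identity over any partition of a time interval. The next lemma
finds a partition for which the right sides add up to little. Its nested time
windows follow Robinson's induction for fictitious play \cite{Rob}, with a
volume in place of the number of strategies. The packing of shrunken bodies is
in the spirit of cap covering arguments \cite{ELR}.

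\begin{lem}[Choice of partition]\label{lem:part}
Let $I_0$ be a compact interval of length $|I_0|>0$, let $N\ge1$ be an integer,
and set $h=N^{-6n}|I_0|$. Let $b:I_0\to K$, and let $G_t$, $t\in I_0$, be any
affine functions that are nonnegative on $K$. Suppose that, for some $L>0$ and
all $s,t\in I_0$,
\begin{equation}\label{eq:hyp}
G_t(b(t))\le Lh,\qquad
|\nabla G_t-\nabla G_s|+\max_K|G_t-G_s|\le L(|t-s|+h).
\end{equation}
Then $I_0$ has a partition into intervals $[s,t]$ of length at least $h$ such
that
\[
\sum_{[s,t]}\ \sup_{u\in[s,t]}(G_t-G_s)(b(u))\le \frac{CL|I_0|}{N},
\]
where $C$ depends only on $n$ and $K$.
\end{lem}

\begin{proof}
We call each summand the \emph{price} of $[s,t]$, and the sum the price of the
partition. Note that $|\nabla G_t-\nabla G_s|\le2L(t-s)$ whenever $t-s\ge h$.
Let $B$ be the closed unit ball, and define
\[
\eta=N^{-2},\qquad v_0=\vol(K+B),\qquad
A_I=\overline{\operatorname{conv}}\,b(I)+\eta B.
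\]
The intervals of level $k$ are obtained by cutting $I_0$ into $N^{3k}$ equal
closed parts. We prove the following claim by downward induction on
$k=2n-1,\dots,0$. The case $k=0$ is the lemma.

\smallskip
\emph{Claim. If $I$ has level $k$ and $\vol A_I\le v_0N^{-k}$, then $I$ has a
partition into intervals of length at least $h$ with price at most $C_kL|I|/N$,
where $C_k$ depends only on $k$, $n$, and $K$.}
\smallskip

Let $k=2n-1$ and $I=[s,t]$, so that $|I|=N^3h$ and $\vol A_I\le v_0N\eta^n$. If
two points of $b(I)$ are at distance $\delta$, then $A_I$ contains a cylinder
of length $\delta$ and radius $\eta$. Hence $\delta\le CN\eta=C/N$. For
$u\in I$ we obtain
\[
(G_t-G_s)(b(u))\le G_t(b(t))+2L|I|\,|b(u)-b(t)|\le Lh+CL|I|/N,
\]
so the trivial partition suffices.

Now let $k<2n-1$. Call a subinterval $J\subseteq I$ of level $k+1$
\emph{light} if $\vol A_J\le v_0N^{-k-1}$, and \emph{heavy} otherwise. Let
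$z_J$ be the centroid of $A_J$, and set $A_J^\circ=(z_J+A_J)/2\subseteq A_J$.
We scan these subintervals from left to right.
\begin{itemize}
\item If the current $J$ is light, we partition it by the induction hypothesis
and move to the next subinterval.
\item If $J$ is heavy, let $J'$ be the last heavy subinterval of $I$ with
$A_J^\circ\cap A_{J'}^\circ\ne\emptyset$; possibly $J'=J$. We use a single
interval $[s,t]$ from the left end of $J$ to the right end of $J'$, call it a
\emph{jump}, and resume after $J'$.
\end{itemize}
The light steps have total price at most $C_{k+1}L|I|/N$. The sets $A_J^\circ$
belonging to the starts of the jumps are pairwise disjoint, by the choice of
$J'$. They lie in $A_I$, and each has volume at least $2^{-n}\vol A_I/N$.
Therefore there are at most $2^nN$ jumps.

Fix a jump, and set $\ell=G_t-G_s$ and $\rho=3L|J|+2\eta L(t-s)$. By
\eqref{eq:hyp}, we have $G_s\le3L|J|$ on $b(J)$ and $G_t\le3L|J|$ on $b(J')$.
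Since $G_s$ and $G_t$ are nonnegative on $K$,
\[
\ell\ge-\rho\ \text{ on }A_J,\qquad \ell\le\rho\ \text{ on }A_{J'}.
\]
There is $a\in A_J$ with $(z_J+a)/2\in A_{J'}$, so $\ell(z_J)\le3\rho$. Thus
$\ell+\rho$ is nonnegative on $A_J$ with mean at most $4\rho$. By Markov's
inequality, the set $S=\{y\in A_J:|\ell(y)|\le7\rho\}$ satisfies
\[
\vol S\ge\tfrac12\vol A_J\ge\vol A_I/(2N).
\]

Take $y\in A_I$ with $\Lambda=\ell(y)>0$. Consider the sets
$(1-\tau_j)S+\tau_jy\subseteq A_I$, where $\tau_j=15\rho j/\Lambda$ and $j$
ranges over the integers with $0\le\tau_j\le1/2$. On the $j$th set, $\ell$ is
within $7\rho$ of $15\rho j$, so the sets are disjoint. There are at least
$\Lambda/(30\rho)$ of them, each of volume at least $2^{-n}\vol S$. It follows
that $\Lambda\le60\cdot2^nN\rho$.

The price of the jump is therefore at most $CL\big(|I|/N^2+(t-s)/N\big)$.
Summing over the at most $2^nN$ jumps gives $CL|I|/N$, which completes the
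induction.
\end{proof}

\begin{thm}\label{thm:conv}
Let $K\subseteq\R^n$ be compact and convex, and let $F:K\to\R^n$ be continuous
and monotone. Assume one of the following:
\begin{itemize}
\item[(a)] $F$ is $\alpha$-H\"older with $\alpha>1-\frac1{6n}$;
\item[(b)] $K$ is $r$-uniformly convex and $F$ is $\alpha$-H\"older with
$\alpha>\frac{r-1}{r+1}$;
\item[(c)] $K$ is a polytope.
\end{itemize}
Then every solution of \eqref{eq:brd} satisfies
\[
V(x(t))\le e^{-t}V(x(0)),\qquad t\ge0.
\]
In particular, $SOL(K,F)$ is globally asymptotically stable.
\end{thm}

\begin{proof}
Write $\dot x=b-x$. After a change on a null set, $b(t)\in\beta(p(t))$ for all
$t$, that is, $G_t(b(t))=0$. We show that $W$ is nonincreasing. Stability then
follows from \eqref{eq:sandwich}.

\medskip
\emph{Case (a).} Fix $I_0=[t_0,t_1]$. On this interval, $\nabla G_t$ and
$G_t|_K$ are $\alpha$-H\"older in $t$. Since
$\tau^\alpha\le h^{\alpha-1}(\tau+h)$ for all $\tau\ge0$, condition
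\eqref{eq:hyp} holds with $L=Ch^{\alpha-1}$, where $C$ does not depend on $N$.
We sum Lemma \ref{lem:two} over the partition from Lemma \ref{lem:part}.
Because $M\ge0$ and $\bar b_{s,t}$ is an average of $b$ over $[s,t]$,
\[
W(t_1)-W(t_0)\le Ch^{\alpha-1}/N\le CN^{6n(1-\alpha)-1}.
\]
The right side tends to zero as $N\to\infty$.

\medskip
\emph{Case (b).} As $W$ is continuous and nonnegative, it suffices to work on
an open interval $U$ on which $W>0$. On $U$ we have $p(t)\ne0$ and
$b(t)\ne x(t)$. The constants below are uniform on compact subintervals of $U$,
and $h>0$ is small. Let $q=r/(r-1)\in(1,2]$.

The point $\frac12(b(u)+b(t))-c|b(u)-b(t)|^rp(t)/|p(t)|$ lies in $K$. Using
first the optimality of $b(t)$ and then that of $b(u)$, we get
\[
2c|p(t)|\,|b(u)-b(t)|^r\le\ip{b(u)-b(t)}{p(t)}\le|b(u)-b(t)|\,|p(u)-p(t)|.
\]
Consequently,
\begin{equation}\label{eq:uc}
|b(u)-b(t)|\le C|p(u)-p(t)|^{1/(r-1)},\qquad G_t(b(u))\le C|p(u)-p(t)|^q .
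\end{equation}
In particular, $b$ is continuous on $U$. The point $x(t)$ lies strictly between
$x(t-h)$ and $\bar b_{t-h,t}$, which are distinct points of $K$ for small $h$.
By uniform convexity, $x(t)$ is an interior point of $K$ for every $t\in U$.

We say that $p$ has \emph{order} $\sigma>0$ if
$\|p(\cdot+h)-p\|_{L^q(J)}=O(h^\sigma)$ for every compact interval
$J\subset U$. It has order $\alpha$, because $x$ is Lipschitz. Suppose that $p$
has order $\sigma$. Lemma \ref{lem:two} and \eqref{eq:uc} give
\[
W(t+h)-W(t)+\frac{M(t,t+h)}h\le\frac Ch\int_0^h|p(t+h)-p(t+u)|^q\,du.
\]
Integrating over $J=[t_0,t_1]$, we find
\begin{equation}\label{eq:flux}
\int_{t_1}^{t_1+h}W-\int_{t_0}^{t_0+h}W+\frac1h\int_JM(t,t+h)\,dt\le Ch^{q\sigma}.
\end{equation}
If $q\sigma>1$, we divide by $h$ and let $h\to0$ to obtain $W(t_1)\le W(t_0)$.
It thus remains to improve the order when $q\sigma\le1$. In that case, since
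$W$ is locally bounded, \eqref{eq:flux} yields
\begin{equation}\label{eq:Msmall}
\int_JM(t,t+h)\,dt\le Ch^{1+q\sigma}\le Ch^{2q\sigma}.
\end{equation}

Write $D_hf(t)=f(t+h)+f(t-h)-2f(t)$ and $m_h(t)=M(t-h,t+h)$. For all small
vectors $\nu$, the point $z=\frac12(x(t+h)+x(t-h))+\nu$ lies in $K$. Adding the
monotonicity inequalities for the pairs $(z,x(t+h))$ and $(z,x(t-h))$ gives
\[
\ip{p(t+h)+p(t-h)-2F(z)}{\nu}\le m_h(t)/2.
\]
Moreover, $|F(z)-p(t)|\le C(|\nu|^\alpha+|D_hx(t)|^\alpha)$. We take $\nu$ in
the direction of $D_hp(t)$ with length $m_h(t)^{1/(1+\alpha)}$, or with length
tending to zero if $m_h(t)=0$. This gives
\begin{equation}\label{eq:three}
|D_hp|\le C\big(m_h^{\alpha/(1+\alpha)}+|D_hx|^\alpha\big).
\end{equation}
Since $q\alpha/(1+\alpha)\le1$, Jensen's inequality and \eqref{eq:Msmall} show
that the first term has $L^q(J)$ norm $O(h^{2q\sigma\alpha/(1+\alpha)})$. For
the second term, note that $D_hx(t)=\int_{t-h}^t(\dot x(u+h)-\dot x(u))\,du$.
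Then \eqref{eq:uc}, Jensen's inequality, and $q\sigma\le1$ imply
\[
\|D_hx\|_{L^q(J)}\le Ch^{1+\sigma/(r-1)}\le Ch^{\sigma(r+1)/(r-1)}.
\]
Using Jensen's inequality once more in \eqref{eq:three}, we conclude that
\[
\|D_hp\|_{L^q(J)}=O(h^{\lambda\sigma}),\qquad
\lambda=\min\Big\{\frac{2q\alpha}{1+\alpha},\ \alpha\,\frac{r+1}{r-1}\Big\}.
\]
Each entry of the minimum exceeds $1$ exactly when $\alpha>(r-1)/(r+1)$.

We return to first differences by Marchaud's classical argument. Let
$0<\sigma'<1$ with $\sigma'\le\lambda\sigma$. Iterate the identity
\[
p(t+h)-p(t)=\tfrac12\big(p(t+2h)-p(t)\big)-\tfrac12D_hp(t+h)
\]
$k$ times, where $2^kh\in(h_0/2,h_0]$ and $h_0>0$ is small and fixed. We get
\[
\|p(\cdot+h)-p\|_{L^q(J)}\le C2^{-k}+C\sum_{j<k}2^{-j}(2^jh)^{\sigma'}
=O(h^{\sigma'}).
\]
Hence $p$ has order $\sigma'$. Since $\lambda>1$ is independent of $\sigma$ and
$1/q<1$, finitely many repetitions give an order above $1/q$.

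\medskip
\emph{Case (c).} Fix $t>0$. A vertex that is not optimal for $p(t)$ is not
optimal for any nearby cost. So $\beta(p(u))\subseteq\beta(p(t))$, and hence
$G_t(b(u))=0$, for $u$ near $t$. Lemma \ref{lem:two} then gives $W(t)\le W(s)$
for all $s<t$ close to $t$. If $W(t_1)>W(t_0)$ for some $t_0<t_1$, this
property would fail at the first $t>t_0$ with $W(t)=W(t_1)$.
\end{proof}

A $C^1$ mapping is Lipschitz on $K$, so \cite[Theorem 1]{CKA} is contained in
case (a) with $\alpha=1$.

\begin{rem}
For strongly convex sets, the threshold in case (b) is $1/3$. The use of
\eqref{eq:flux}, where an error term vanishes once the increments are small in
an integral sense, parallels the proof of energy conservation for the Euler
equations in \cite{CET}.
\end{rem}

\section{SHARPNESS OF THE EXPONENTS}\label{sec:sharp}

We first construct a closed curve together with costs along it. We then fit a
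feasible set and a monotone mapping to these data. The curve comes from a
Weierstrass series in which widely separated frequencies share coordinates, a
device borrowed from Assouad's embedding theorem \cite{Assouad}.

\begin{lem}[A closed curve]\label{lem:curve}
Let $m$ be a positive integer and $1/m<\theta\le1/2$. There are $\kappa>0$ and
$2\pi$-periodic maps $\xi,P:\R\to\R^{2m+3}$ such that $\xi$ is $C^1$, $\xi'$ is
$\theta$-H\"older, $P$ is $(1-\theta)$-H\"older, and, for $|t-s|\le\pi$,
\begin{align}
\ip{\xi(t)-\xi(s)}{P(t)-P(s)}&\ge\kappa|t-s|^2,\label{eq:c1}\\
\ip{\xi'(s)-\xi'(t)}{P(t)}&\ge\kappa|t-s|.\label{eq:c2}
\end{align}
\end{lem}

\begin{proof}
Identify $\mathbb C^m$ with the Euclidean space $\R^{2m}$, and let
$e_0,\dots,e_{m-1}$ be its standard complex basis. For an integer $N\ge2$ to be
chosen, set $k_j=N^j$ and
\[
y(t)=\sum_{j\ge0}k_j^{-\theta}e^{\ii k_jt}e_{j\bmod m},\qquad
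z(t)=\sum_{j\ge0}k_j^{\theta-1}e^{\ii k_jt}e_{j\bmod m}.
\]
Write $\tau=|t-s|$. Splitting the sums at $k_j\tau=1$ shows that $y$ is
$\theta$-H\"older and $z$ is $(1-\theta)$-H\"older. The function $y$ is bounded
independently of $N$ and has a periodic primitive $Y$. Define the even function
\[
w(u)=\sum_{j\ge0}k_j^{-1}(1-\cos k_ju).
\]
For $0<\tau\le\pi$, choose $j$ with $\pi/N<k_j\tau\le\pi$. Since
$1-\cos u\ge2u^2/\pi^2$ on $[0,\pi]$, the $j$th term alone gives
\begin{equation}\label{eq:w}
w(\tau)\ge\tau/(2N).
\end{equation}
Also $w(\tau)\le C\tau^{1-\theta}$, because $1-\cos u\le2|u|^{1-\theta}$.

\medskip
\emph{Step 1: interactions between frequencies.} For positive $a,b$ with
$\max(a/b,b/a)\ge2$, let
\[
E_{a,b}(s,t)=\cos(as-bt)-\frac{a\cos((a-b)s)-b\cos((a-b)t)}{a-b}.
\]
This function vanishes for $s=t$ and is bounded by $4$. Differentiation gives
$|\partial_sE_{a,b}|\le a\min(2,b\tau)$ and
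$|\partial_tE_{a,b}|\le b\min(2,a\tau)$. Therefore
\begin{equation}\label{eq:E}
|E_{a,b}(s,t)|\le4\min(1,a\tau)\min(1,b\tau).
\end{equation}
Let $\sum'$ denote the sum over pairs $j\ne l$ with $j\equiv l\pmod m$, and put
$c_{jl}=k_j^{-\theta}k_l^{\theta-1}$. Expanding the inner product, we obtain
\begin{align}
\ip{y(s)}{z(t)}
&=\sum_jk_j^{-1}\cos k_j(t-s)+{\sum}'c_{jl}\cos(k_js-k_lt)\notag\\
&=\psi(s)+\varphi(t)-w(t-s)+R(s,t),\label{eq:split}
\end{align}
where $\psi$ depends only on $s$, and
\[
\varphi(t)=-{\sum}'\frac{c_{jl}k_l}{k_j-k_l}\cos((k_j-k_l)t),\qquad
R={\sum}'c_{jl}E_{k_j,k_l}.
\]
All these series converge absolutely.

Fix $\theta'\in(1/m,\theta)$. For real $u$, every pair in $\sum'$ satisfies
$|j-u|+|l-u|\ge m$. Hence
\begin{equation}\label{eq:sum}
{\sum}'N^{-\theta(|j-u|+|l-u|)}
\le N^{-\theta'm}\Big(\sum_j2^{-(\theta-\theta')|j-u|}\Big)^2\le CN^{-\theta'm},
\end{equation}
with $C$ independent of $N$ and $u$. Write $\tau=N^{-u}$ and
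$c_{jl}=\tau(k_j\tau)^{-\theta}(k_l\tau)^{\theta-1}$. Since
$\theta\le1-\theta$, the bound \eqref{eq:E} gives
\[
c_{jl}|E_{k_j,k_l}(s,t)|\le4\tau N^{-\theta(|j-u|+|l-u|)}.
\]
Thus $|R(s,t)|\le CN^{-\theta'm}\tau$. Next, $c_{jl}\le N^{-\theta(j+l)}$ and
$k_l\le2|k_j-k_l|$, so \eqref{eq:sum} with $u=0$ gives
$|\varphi|\le CN^{-\theta'm}$. Finally, \eqref{eq:split} implies
\[
\varphi(t)-\varphi(s)=\ip{y(s)}{z(t)-z(s)}+w(t-s)-R(s,t),
\]
so $\varphi$ is $(1-\theta)$-H\"older.

\medskip
\emph{Step 2: cancellation of $\varphi$.} In $\mathbb C^{m+1}$, define
\[
\xi_0(t)=(Y(t),-\ii e^{\ii t}),\qquad P_0(t)=(-z(t),\varphi(t)e^{\ii t}).
\]
By \eqref{eq:split},
\begin{equation}\label{eq:key}
\ip{\xi_0'(s)}{P_0(t)}=-\psi(s)+w(t-s)+R_0(s,t),
\end{equation}
where $R_0=-R-\varphi(t)(1-\cos(t-s))$. Step 1 shows that
$|R_0(s,t)|\le\epsilon\tau$ with $\epsilon=CN^{-\theta'm}$. Since $\theta'm>1$,
we have $N\epsilon\to0$ as $N\to\infty$. For $s<t$, integrating \eqref{eq:key}
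in its first variable gives
\begin{align*}
\ip{\xi_0(t)-\xi_0(s)}{P_0(t)-P_0(s)}
&=\int_s^t\big(w(t-u)-w(s-u)+R_0(u,t)-R_0(u,s)\big)\,du\\
&\ge-\epsilon\tau^2,
\end{align*}
because the two integrals of $w$ cancel. Let $P_1=P_0+6\epsilon\xi_0$. For
$\tau\le\pi$, the last coordinate shows that
$|\xi_0(t)-\xi_0(s)|^2\ge\tau^2/3$. Hence
\begin{equation}\label{eq:P1a}
\ip{\xi_0(t)-\xi_0(s)}{P_1(t)-P_1(s)}\ge\epsilon\tau^2.
\end{equation}
For either order of $s$ and $t$, \eqref{eq:w} and \eqref{eq:key} give
\begin{equation}\label{eq:P1b}
\ip{\xi_0'(s)}{P_1(t)-P_1(s)}
\ge\Big(\frac1{2N}-\epsilon-6\epsilon\|\xi_0'\|_\infty^2\Big)\tau\ge\frac\tau{4N},
\end{equation}
provided that $N$ is large. We fix such an $N$.

\medskip
\emph{Step 3: one more coordinate.} The periodic function
$f=\ip{\xi_0'}{P_1}$ is $\theta$-H\"older. Let $\bar f$ be its mean. For a large
constant $Q$, set
\[
\zeta(t)=\Big(Q-2\int_0^t(f-\bar f)\Big)^{1/2},\qquad
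\xi=(\xi_0,\zeta),\qquad P=(P_1,\zeta).
\]
Then $\zeta$ is periodic and $\zeta'=(\bar f-f)/\zeta$ is $\theta$-H\"older. We
choose $Q$ so large that $\|\zeta'\|_\infty^2\le1/(8N)$. The new coordinate
adds a square to \eqref{eq:P1a}, which proves \eqref{eq:c1}. Moreover,
$\ip{\xi'}{P}$ is the constant $\bar f$. By \eqref{eq:P1b},
\[
\ip{\xi'(s)-\xi'(t)}{P(t)}=\ip{\xi'(s)}{P(t)-P(s)}\ge\tau/(8N),
\]
which proves \eqref{eq:c2}.
\end{proof}

To define the costs away from the curve, we use the one-point extension method
of Debrunner and Flor \cite{DF} and Minty \cite{Minty}. The moment inequality
that it requires is proved with characteristic functions, as in \cite{vBE}.

\begin{lem}[Extension]\label{lem:ext}
Let $2<\gamma\le4$, $c>0$, and $\emptyset\ne S\subseteq\R^n$. If $T:S\to\R^n$
satisfies
\begin{equation}\label{eq:ext}
\ip{x-x'}{T(x)-T(x')}\ge c|T(x)-T(x')|^\gamma
\end{equation}
for all $x,x'\in S$, then $T$ has an extension to $\R^n$ that satisfies
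\eqref{eq:ext}. The extension is monotone and $\frac1{\gamma-1}$-H\"older.
\end{lem}

\begin{proof}
For $2<\gamma<4$, rotation invariance and scaling give a constant $c_0>0$ with
\[
|v|^\gamma=c_0\int_{\R^n}\Big(\cos\ip{\omega}{v}-1+\tfrac12\ip{\omega}{v}^2\Big)
\frac{d\omega}{|\omega|^{n+\gamma}}.
\]
Let $X$ be a centered random vector with finitely many values, $X'$ an
independent copy, and $\chi(\omega)=\mathbb Ee^{\ii\ip{\omega}{X}}$. The
quadratic terms cancel in the following difference, leaving
\begin{equation}\label{eq:mom}
\mathbb E|X-X'|^\gamma-2\,\mathbb E|X|^\gamma
=c_0\int_{\R^n}|1-\chi(\omega)|^2\frac{d\omega}{|\omega|^{n+\gamma}}\ge0.
\end{equation}
By continuity, the left side is also nonnegative for $\gamma=4$.

Fix $x\notin S$ and points $x_1,\dots,x_k\in S$. Let $p_j=T(x_j)$, and define
the convex functions
\[
g_j(p)=c|p-p_j|^\gamma-\ip{x-x_j}{p-p_j}.
\]
For probability weights $\lambda_j$ and $\bar p=\sum_j\lambda_jp_j$,
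inequalities \eqref{eq:ext} and \eqref{eq:mom} give
\[
\sum_j\lambda_j\ip{x-x_j}{\bar p-p_j}
=\frac12\sum_{j,l}\lambda_j\lambda_l\ip{x_j-x_l}{p_j-p_l}
\ge c\sum_j\lambda_j|\bar p-p_j|^\gamma.
\]
Thus $\sum_j\lambda_jg_j(\bar p)\le0$. By the minimax theorem, some $p$ in the
convex hull of the $p_j$ satisfies $g_j(p)\le0$ for all $j$. Each set
$\{g_j\le0\}$ is compact, so the finite intersection property gives one $p$
that works for all points of $S$. Setting $T(x)=p$ preserves \eqref{eq:ext},
and Zorn's lemma yields an extension to $\R^n$. The last assertion follows from
\eqref{eq:ext} and the Cauchy--Schwarz inequality.
\end{proof}

\begin{thm}\label{thm:sharp}
Let $r\ge2$ and $n\ge2\lfloor r\rfloor+5$. There are a compact, convex, and
$r$-uniformly convex set $K\subseteq\R^n$ and a strongly monotone,
$\frac{r-1}{r+1}$-H\"older mapping $F:K\to\R^n$ for which \eqref{eq:brd} has a
nonconstant periodic solution. This solution does not converge to $SOL(K,F)$.
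\end{thm}

\begin{proof}
Apply Lemma \ref{lem:curve} with $\theta=1/r$ and $m=\lfloor r\rfloor+1$, and
regard $\R^{2m+3}$ as a subspace of $\R^n$. Choose $\lambda>0$ with
$\|\xi'\|_\infty\|P\|_\infty/\lambda\le\kappa/2$, and let
$v=\xi'+\xi/\lambda$. Since $v$ is $(1/r)$-H\"older, \eqref{eq:c2} gives
$c_1>0$ with
\[
\ip{v(s)-v(t)}{P(t)}\ge\tfrac\kappa2|t-s|\ge c_1|v(s)-v(t)|^r,\qquad|t-s|\le\pi.
\]
Define
\[
H_t(y)=c_1|y-v(t)|^r-\ip{y-v(t)}{P(t)},\qquad
K=\{y\in\R^n:H_t(y)\le0\text{ for all }t\}.
\]
The set $K$ is compact and convex. By periodicity it contains every $v(s)$, and
$v(t)\in\beta(P(t))$ for every $t$.

The parallelogram law and $r\ge2$ imply
$|\frac{a+a'}2|^r+|\frac{a-a'}2|^r\le\frac12(|a|^r+|a'|^r)$. Hence
$H_t(\frac{y+y'}2)\le-c_12^{-r}|y-y'|^r$ for all $y,y'\in K$. The functions
$H_t$ have a common Lipschitz constant on the unit neighborhood of $K$, so $K$
is $r$-uniformly convex.

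By \eqref{eq:c1}, $\xi$ is injective modulo $2\pi$. Choose $\mu>0$ with
$\mu\|\xi'\|_\infty^2\le\kappa/2$, and set $T(\xi(t))=P(t)-\mu\xi(t)$. Let
$\gamma=2/(1-\theta)=2r/(r-1)\in(2,4]$. Since $T\circ\xi$ is
$(1-\theta)$-H\"older, for $|t-s|\le\pi$ we have
\[
\ip{\xi(t)-\xi(s)}{T(\xi(t))-T(\xi(s))}\ge\tfrac\kappa2|t-s|^2
\ge c\,|T(\xi(t))-T(\xi(s))|^\gamma.
\]
Extend $T$ by Lemma \ref{lem:ext}, and let $F(x)=T(\lambda x)+\mu\lambda x$.
This mapping is strongly monotone, and it is H\"older on $K$ with exponent
$1/(\gamma-1)=(r-1)/(r+1)$.

The periodic curve $x(t)=\xi(\lambda t)/\lambda$ satisfies
$\dot x(t)+x(t)=v(\lambda t)$. Therefore
$x(t)=\int_0^\infty e^{-u}v(\lambda(t-u))\,du$ lies in $K$. As
$F(x(t))=P(\lambda t)$, the curve solves \eqref{eq:brd}. It is not constant,
whereas $SOL(K,F)$ is a single point by strong monotonicity.
\end{proof}

Thus the condition $\alpha>(r-1)/(r+1)$ in Theorem \ref{thm:conv}(b) cannot be
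weakened in any dimension $n\ge2\lfloor r\rfloor+5$. For general sets we obtain
the following.

\begin{cor}
Let $\alpha_n$ be the infimum of all $\alpha\in(0,1]$ such that $SOL(K,F)$ is
globally asymptotically stable under \eqref{eq:brd} for every compact and
convex $K\subseteq\R^n$ and every monotone $\alpha$-H\"older $F$. For $n\ge9$,
\[
1-\frac4{n-2}\le\alpha_n\le1-\frac1{6n}.
\]
\end{cor}

\begin{proof}
The upper bound is Theorem \ref{thm:conv}(a). Let
$m=\lfloor(n-3)/2\rfloor\ge3$. Theorem \ref{thm:sharp} applies to every
$r\in[2,m)$, and a H\"older mapping on $K$ is H\"older with every smaller
exponent. Letting $r\to m$ gives $\alpha_n\ge1-2/(m+1)\ge1-4/(n-2)$.
\end{proof}

\section{ROBUSTNESS ANALYSIS}\label{sec:rob}

We use the disturbance model of \cite{CKA}, with a cost disturbance $\Delta$
and a dynamics disturbance $\varepsilon$:
\begin{equation}\label{eq:dist}
\dot x(t)\in\beta\big(F(x(t))+\Delta(t)\big)-x(t)+\varepsilon(t).
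\end{equation}
As there, we consider solutions that remain in $K$. We require only that the
disturbances be bounded and measurable.

\begin{thm}\label{thm:iss}
Let $K$ and $F$ satisfy the assumptions of Theorem \ref{thm:conv}. There is a
class-$\mathcal K$ function $\Gamma$ such that every solution of
\eqref{eq:dist} in $K$ satisfies
\[
V(x(t))\le e^{-t}V(x(0))+\Gamma(\|\Delta\|_\infty+\|\varepsilon\|_\infty),
\qquad t\ge0.
\]
In case (a), the last term can be replaced by
$C\big(\|\Delta\|_\infty^{\sigma/\alpha}+\|\varepsilon\|_\infty^{6n\sigma}\big)$,
where $\sigma=\alpha-1+\frac1{6n}$. In all cases, if $\Delta(t)\to0$ and
$\varepsilon(t)\to0$, then $x(t)$ converges to $SOL(K,F)$.
\end{thm}

\begin{proof}
Write $\dot x=b+\varepsilon-x$, and keep the notation $p,G_t,W$ for the
undisturbed cost. Let $D$ be the diameter of $K$. After a change of $b$ on a
null set, its optimality for $p+\Delta$ gives
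\begin{equation}\label{eq:inexact}
b(t)\in K,\qquad G_t(b(t))\le e^tD\|\Delta\|_\infty\qquad\text{for all }t.
\end{equation}
It suffices to prove a bound $W(T)-W(0)\le E$ for $T\in[0,1]$ that is uniform
over the solutions with given disturbance bounds. Indeed, time shifts then give
$V(x(t+T))\le e^{-T}V(x(t))+E$, and iteration gives
$V(x(t))\le e^{-t}V(x(0))+E/(1-e^{-1})$.

Let $E(d)$ be the supremum of $W(T)-W(0)$ over $T\in[0,1]$ and all solutions
with $\|\Delta\|_\infty+\|\varepsilon\|_\infty\le d$. This function is
nonnegative, nondecreasing, and bounded. Take any solutions $x_k$ with
disturbance bounds $d_k\to0$. They are uniformly Lipschitz. Along a
subsequence, $x_k\to x$ uniformly on $[0,1]$ and $b_k\to b$ weakly in $L^2$.
Then $\dot x=b-x$ and $b(t)\in K$ almost everywhere. Integrating
\eqref{eq:inexact} and passing to the limit gives $\int_0^1G_t(b(t))\,dt=0$.
Hence $x$ solves \eqref{eq:brd} on $[0,1]$, and $W(T)\le W(0)$ by Theorem
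\ref{thm:conv}. Since $W_k\to W$ uniformly, we conclude that $E(d)\to0$ as
$d\to0$. So $E$ is bounded above by a class-$\mathcal K$ function.

In case (a), let
$h_0=\max\{\|\Delta\|_\infty^{1/\alpha},\|\varepsilon\|_\infty^{6n}\}$. By
Theorem \ref{thm:conv} and the boundedness of $V$, we may assume $0<h_0\le1$.
Then $x$ is $(D+1)$-Lipschitz. If $T<h_0$, we have
$W(T)-W(0)\le CT^\alpha\le Ch_0^\sigma$. Otherwise, set
\[
N=\lfloor(T/h_0)^{1/(6n)}\rfloor,\qquad h=TN^{-6n}\ge h_0.
\]
By \eqref{eq:inexact}, condition \eqref{eq:hyp} holds on $[0,T]$ with
$L=Ch^{\alpha-1}$. We sum Lemma \ref{lem:two}, with $v=b+\varepsilon$, over the
partition from Lemma \ref{lem:part}. On each interval $[s,t]$, the term
$\varepsilon$ contributes at most $2L(t-s)\|\varepsilon\|_\infty$. Thus
\[
W(T)-W(0)\le CLT\big(N^{-1}+\|\varepsilon\|_\infty\big)
\le Ch_0^{\alpha-1}h_0^{1/(6n)}=Ch_0^\sigma.
\]

For vanishing disturbances, apply the first estimate from arbitrarily late
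initial times and use \eqref{eq:sandwich}.
\end{proof}

\begin{rem}
Together with \eqref{eq:sandwich}, Theorem \ref{thm:iss} gives input-to-state
stability \cite{Sontag} with respect to $SOL(K,F)$. For strongly monotone $F$
of class $C^1$, it gives the bound of \cite[Theorem 2]{CKA} without the term in
$\|\dot\Delta\|_\infty$.
\end{rem}

\section{APPLICATIONS}\label{sec:app}

\subsection{Traffic networks}

The three-route network of \cite{CKA} has the delay mapping
\[
F_0(x)=(2x_1+3x_2+x_3,\ x_1+2x_2+3x_3,\ 3x_1+x_2+2x_3)
\]
on a polytope inside the probability simplex. There
$\ip{x-y}{F_0(x)-F_0(y)}=0$, so the robustness results of \cite{CKA}, which
need strong monotonicity, do not cover this network. Theorem \ref{thm:iss}
does, and it allows the delays to jump, as they would after an accident.

We may also add to each route any continuous nondecreasing delay, such as
$\sqrt{x_j}$. The resulting mapping is monotone but need not be Lipschitz. By
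Theorem \ref{thm:conv}(c), the gap still decays at least as fast as $e^{-t}$.

\subsection{The Frank--Wolfe iteration}

Consider $x_{k+1}=x_k+a_k(b_k-x_k)$ with $b_k\in\beta(F(x_k))$, where
$a_k\in(0,1)$, $a_k\to0$, and $\sum_ka_k=\infty$. Following $\dot x=b_k-x$ for
time $-\log(1-a_k)$ leads from $x_k$ to $x_{k+1}$. The concatenated curve
solves \eqref{eq:dist} on $[0,\infty)$ with $\varepsilon=0$ and
$\Delta(t)=F(x_k)-F(x(t))$, which tends to zero by uniform continuity. By
Theorem \ref{thm:iss}, the iterates converge to $SOL(K,F)$ in each of the cases
(a)--(c). This extends the convergence theorem of \cite{Hough} to non-Lipschitz
mappings.

\section{CONCLUSIONS AND FUTURE WORK}\label{sec:end}

The best response dynamics solve monotone variational inequalities below
Lipschitz regularity, to an extent that depends on the feasible set. Polytopes
need only continuity, $r$-uniformly convex sets have the critical exponent
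$(r-1)/(r+1)$ in all sufficiently large dimensions, and general sets in $\R^n$
have the critical exponent $1-\Theta(1/n)$. We have not determined the exact
value of $\alpha_n$. We also do not know the smallest dimension in which a
continuous monotone mapping can have a nonconvergent trajectory; Theorem
\ref{thm:sharp} shows that it is at most nine.

\end{document}
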